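# Maps That Preserve the Additivity of Projections onto Convex Cones in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection onto a closed convex cone in a real Hilbert space is additive on certain pairs of vectors. We ask how much these pairs, together with the addition of the space, determine. If the cone is not a nontrivial orthogonal sum, and neither it nor its dual contains a line, they determine the cone up to duality and the inner product up to a positive factor. More generally, we describe all additive surjections that send such pairs to such pairs, assuming only that the target cone and its dual contain no line. For bounded linear surjections we solve the corresponding problem for closed convex sets, when the target set contains no line and lies in no closed hyperplane.

## I. Introduction

Throughout, $H$ and $H'$ are real Hilbert spaces, convex sets are nonempty and closed, and a *cone* is a closed convex cone containing $0$. For a convex set $C\subseteq H$, the *projection* $p_C$ sends each point to the nearest point of $C$. We write $C^*=\{u:\langle u,x\rangle\le0\text{ for all }x\in C\}$.

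Ingram and Marsh [4, Lemma 3(iii)] showed that the projection $p$ onto a cone is *face-linear*:

$$p(x+y)=p(x)+p(y)\iff \langle p(x),y-p(y)\rangle=0=\langle x-p(x),p(y)\rangle. \tag{1}$$

They also proved that (1), idempotence, positive homogeneity and continuity characterize these projections. Formula (1) computes the additive pairs from the cone and the inner product. We ask whether the computation can be reversed.

**Question 1.** *Suppose that we know how vectors are added, and on which pairs $p_C$ is additive. Can we recover the cone $C$? Can we recover the inner product?*

There are three evident obstacles. First, all subspaces have the same additive pairs. We therefore call a convex set *proper* if it contains no line and lies in no closed hyperplane. For a cone this means that neither $C$ nor $C^*$ contains a line; interior points are not required. Second, $p_{C^*}=I-p_C$, so an orthogonal summand of $C$ can be replaced by its dual. Third, the inner product can be rescaled independently on orthogonal summands of $C$.

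We show that for proper cones nothing else is lost, provided rescaling is understood in the sense of the spectral theorem (Corollary 3). This follows from a description of all additive surjections that preserve additive pairs, when the target cone is proper (Theorem 3). Preservation is assumed in one direction only. Linearity and continuity are conclusions.

The main step works for convex sets, with additive pairs replaced by segments on which the projection is affine. Theorem 2 describes the bounded linear surjections that preserve such segments, when the target set is proper. Here is one consequence. Take two equivalent inner products on $H$, a projection onto an arbitrary convex set for the first, and a projection onto a proper, orthogonally indecomposable convex set for the second. If the second projection is affine on every segment on which the first is, then the inner products are proportional.

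We have not found Question 1 in the literature. The closest results concern particular cones. Dang and Yamamuro [1] showed that a bounded operator preserves the orthogonal decomposition along the natural cone of a von Neumann algebra exactly when it preserves the cone and $T^*T$ is central. They do not need surjectivity, but they assume that $T$ commutes with the projection. Here an intertwining relation has to be derived. For the orthant in $\mathbf R^n$, the additive pairs are those giving equality in the triangle inequality of $\ell_1$, and their linear preservers were found by Li, Tsai, Wang and Wong [5].

Dualization of a direct factor also occurs in Slavík's theorem on interval lattices [9] and in Walsh's description of Thompson isometries [11]; neither is used below. Other characterizations of projections, in which the metric is given, appear in [2, 7, 10].

## II. Compatible Pairs, Partial Duals, and Weights

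Put $q_C=I-p_C$. For $x\in C$, the elements of $N_C(x)=(C-x)^*$ are the *normals* of $C$ at $x$. The *recession cone* of $C$ is $R(C)=\{r:C+r\subseteq C\}$. We use the following standard facts; see [6, 12].

(a) For $x\in C$, we have $p_C(x+u)=x$ if and only if $u\in N_C(x)$.

(b) Let $u\in N_C(x)$ and $y\in C$. Then $u\in N_C(y)$ if and only if $u\perp y-x$. This holds whenever $x$ is an interior point of a segment in $C$ with endpoint $y$.

(c) $R(C)$ contains the direction of every ray in $C$, and it is the dual cone of the set of all normals of $C$. Hence the normals span a dense subspace if $C$ contains no line.

(d) If $K$ is a cone, $r\in K$, $s\in K^*$ and $r\perp s$, then $p_K(r+s)=r$ and $p_{K^*}(r+s)=s$. Every vector has such a decomposition.

Two points are *$C$-compatible* if $p_C$ is affine on the segment joining them. A set is *$C$-flat* if any two of its points are $C$-compatible.

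**Lemma 1.** *Let $C$ be a convex set.*

(i) *Let $u\in N_C(x)$ and $v\in N_C(y)$. Then $x+u$ and $y+v$ are compatible if and only if $u\perp y-x$ and $v\perp y-x$. In that case $u$ and $v$ are normals at every point of $[x,y]$.*

(ii) *If $C$ is a cone, two points are compatible if and only if $p_C$ is additive on them.*

(iii) *Every nonempty flat set lies in a set $F+L$, where $F$ is a convex set, $L$ is a cone, and*

$$L=\bigcap_{f\in F}N_C(f),\qquad F=\{x\in C:L\subseteq N_C(x)\}.$$

*The set $F+L$ is closed, convex and flat. For $f\in F$ and $l\in L$,*

$$p_C(f+l)=f,\qquad L=N_C(f)\cap(F-F)^\perp,\qquad R(F)=R(C)\cap L^\perp .$$

(iv) *$C$ is proper if and only if no line is flat.*

*Proof.* (i) By (a), compatibility means that $(1-t)u+tv\in N_C((1-t)x+ty)$ for $0<t<1$. By (b), all these vectors are then orthogonal to $y-x$, and hence so are $u$ and $v$. The remaining assertions follow from (b).

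(ii) For a cone we have $u\perp x$ and $v\perp y$. The condition in (i) is therefore the right side of (1).

(iii) Given a nonempty flat set $Z$, let $L=\bigcap_{z\in Z}N_C(p_Cz)$ and define $F$ by the stated formula. Then $p_C(Z)\subseteq F$, which gives the formula for $L$. By (i), $q_C(Z)\subseteq L$, so $Z\subseteq F+L$. By (b), $F=C\cap(f+L^\perp)$ and $L=N_C(f)\cap(F-F)^\perp$ for every $f\in F$. The rest follows from these identities and (a).

(iv) A line in $C$ is flat. So is a line through a point of $C$ perpendicular to a hyperplane containing $C$. Conversely, a flat line lies in some $F+L$, so $F$ or $L$ contains a line. In the second case $\pm u\in L$ for some $u\ne0$, and $C\subseteq f+u^\perp$. ∎

We call $F+L$ a *cell* of $C$. For polyhedra these are the full-dimensional cells of Robinson's normal manifold [8].

An orthogonal projection $E$, with range $V$, *splits* $C$ if $Ex+(I-E)y\in C$ for all $x,y\in C$. We then write $C=C_1\oplus C_2$, where $C_1\subseteq V$ and $C_2\subseteq V^\perp$. The projection $p_C$ acts separately on the two components. If only $0$ and $I$ split $C$, we call $C$ *indecomposable*.

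Suppose that $C_2=c+K$, where $K$ is a cone in $V^\perp$. We call

$$C_1\oplus\bigl(c+(K^*\cap V^\perp)\bigr)$$

a *partial dual* of $C$. This relation is symmetric, and $C$ is a partial dual of itself. The only partial duals of a proper indecomposable cone $C$ are $C$ and $C^*$.

A *weight* for $C$ is a bounded, invertible, positive self-adjoint operator $S$ such that $SN_C(x)\subseteq N_C(x)$ for all $x\in C$. By (a), this says that $p_C$ is also the projection onto $C$ for the inner product $\langle S\cdot,\cdot\rangle$. Part (ii) of the next lemma is related, for finite-dimensional cones, to the results of [3].

**Lemma 2.** *Let $D$ be a partial dual of a convex set $C$.*

(i) *$C$ and $D$ have the same compatible pairs. In particular, $D$ is proper if $C$ is.*

(ii) *A bounded, invertible, positive self-adjoint operator is a weight for $C$ if and only if all its spectral projections split $C$. Thus the weights for an indecomposable set are scalars.*

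(iii) *If $C$ is proper, then $C$ and $D$ have the same weights.*

*Proof.* (i) In $V^\perp$ we have $p_{c+K^*}(z)=z+c-p_{c+K}(z)$. The second assertion follows from Lemma 1(iv).

(ii) If $E$ splits $C$, $u\in N_C(x)$ and $y\in C$, then

$$\langle Eu,y-x\rangle=\langle u,Ey+(I-E)x-x\rangle\le0.$$

A positive operator is a norm limit of nonnegative combinations of its spectral projections. This proves sufficiency.

Now let $S$ be a weight, and write $q=q_C$ and $\varphi_A(z)=\frac12\langle Aqz,qz\rangle$. Each $A=S^j$, $j\ge0$, is a weight, so $\varphi_A$ is half the squared distance to $C$ for $\langle A\cdot,\cdot\rangle$. The usual formula for the derivative of this function gives

$$\varphi_A(z+h)-\varphi_A(z)=\int_0^1\langle Aq(z+th),h\rangle\,dt .$$

This identity is linear in $A$ and passes to weak limits of bounded sequences of operators. It therefore holds for every spectral projection $E$ of $S$.

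It follows that $\varphi_E$ has gradient $Eq$ and is invariant under translation by $\ker E$. Hence $Eq(z)$, and with it $Ep_C(z)$, depends only on $Ez$. The same holds for $I-E$. If $x,y\in C$ and $z=Ex+(I-E)y$, we obtain $Ep_Cz=Ex$ and $(I-E)p_Cz=(I-E)y$. Thus $z\in C$.

(iii) Let $S$ be a weight for $C=C_1\oplus C_2$, and let $u\in V$ be a normal of $C_1$ at $x_1$. Then $u$, and hence $Su$, is a normal of $C$ at every point of $x_1+C_2$. So $Su\perp C_2-C_2$, and properness gives $Su\in V$. By (c), $SV\subseteq V$. Consequently $S=S_1\oplus S_2$, where $S_i$ is a weight for $C_i$.

Work in $V^\perp$, with $C_2=c+K$. Since $S_2K^*\subseteq K^*$ and $S_2$ is symmetric, we have $S_2K\subseteq K$. If $k\in K$, $l\in K^*$ and $k\perp l$, then $k\perp S_2l$, so $S_2k\perp l$. Thus $S_2$ is a weight for $K^*$, and $S$ is a weight for $D$. The converse follows by symmetry. ∎

Let $C\subseteq H$ and $C'\subseteq H'$ be convex sets, and put $p'=p_{C'}$ and $q'=q_{C'}$. A map $T:H\to H'$ *preserves compatibility* from $C$ to $C'$ if it sends $C$-compatible pairs to $C'$-compatible pairs.

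**Lemma 3.** *Let $T$ be bounded and linear, and let $\pi$ be the projection onto $R(C')$. Then $T$ preserves compatibility if and only if*

(A) *$p'T$ is affine on $C$;*

(B) *$p'T(x+u)=p'Tx+\pi Tu$ for $x\in C$ and $u\in N_C(x)$;*

(C) *$\pi T$ is additive on each $N_C(x)$.*

*In that case, for $u,v\in N_C(x)$,*

$$(I-\pi)Tu\in N_{C'}(p'Tx),\qquad \pi Tv\perp(I-\pi)Tu. \tag{2}$$

*Proof.* Suppose that $T$ preserves compatibility. The sets $C$ and $x+N_C(x)$ are convex and flat, so $p'T$ is affine on them. This gives (A). It also gives $p'T(x+tu)=p'Tx+tr$ for $t\ge0$, with $r\in R(C')$.

Put $s=Tu-r$. By Lemma 1(i), for $t>0$ the vector $q'Tx+ts$ belongs to $N_{C'}(p'Tx)$ and is orthogonal to $r$. Dividing by $t$ and letting $t\to\infty$, we see that $s$ has both properties. By (c) and (d), $r=\pi Tu$. This proves (B) and the first part of (2). On $N_C(x)$ the map $\pi T$ is now affine and positively homogeneous, which gives (C). The second part of (2) is (1) for $\pi$.

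Conversely, let $x+u$ and $y+v$ be compatible, as in Lemma 1(i). Then $u,v\in N_C(x)$, and (A)–(C) show that $p'T$ is affine on the segment joining the two points. ∎

Let $C\subseteq G$ be convex sets. We call $C$ a *perpendicular truncation* of $G$ if, for each $x\in C$, every $u\in N_C(x)$ can be written as

$$u=v+w,\qquad v\in N_G(x),\quad w\in R(G),\quad w\perp N_G(x). \tag{3}$$

For example, the intersection of a cone $G$ with the unit ball is a perpendicular truncation of $G$; here $w$ is a nonnegative multiple of $x$. In (3) we necessarily have $w=p_{R(G)}u$ and $p_G(x+u)=x+w$.

**Lemma 4.** (i) *Let $C\subseteq G$ be convex sets. Every $C$-compatible pair is $G$-compatible if and only if $C$ is a perpendicular truncation of $G$.*

(ii) *Let $T:H\to H'$ be a bounded linear surjection, let $D\subseteq H'$ be a convex set, and let $G=T^{-1}(D)$. Then $N_G(z)=T^*N_D(Tz)$ for $z\in G$. If $TT^*$ is a weight for $D$, then two points are $G$-compatible if and only if their images are $D$-compatible.*

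*Proof.* (i) Apply Lemma 3 to the identity map. Condition (3) implies (A) and (B), and it implies (C) by (d). Conversely, put $w=\pi u$ and $v=u-w$. By (2), $v\in N_G(x)$. If $v'\in N_G(x)$, then $v'\in N_C(x)$ and $\pi v'=0$, so (2) gives $w\perp v'$.

(ii) Every normal of $G$ lies in $(\ker T)^\perp$, which is the range of $T^*$. The formula follows from $T(G)=D$ and $\langle T^*v,y-z\rangle=\langle v,Ty-Tz\rangle$.

Let $S=TT^*$ be a weight for $D$. For $v\in N_D(Tz)$ we have $q_G(z+T^*v)=T^*v$ and $q_DT(z+T^*v)=Sv$. Thus $q_DT=Tq_G$ and $q_G=T^*S^{-1}q_DT$. So $q_G$ and $q_DT$ are affine on the same segments. ∎

## III. Surjections That Preserve Compatibility

Until the statement of Theorem 2, we assume that $C'$ is proper and that $T:H\to H'$ is a bounded linear surjection preserving compatibility from $C$ to $C'$.

The set $T(C)$ is flat, so it lies in a cell $D=F+L$ of $C'$. Neither $F$ nor $L$ contains a line. Choose $z_0$ with $Tz_0\in F$, and replace $C$ and $C'$ by $C-z_0$ and $C'-Tz_0$. We may thus assume that $0\in F$. Put

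$$G=T^{-1}(D),\qquad S=TT^*,\qquad \alpha(v)=\pi(Sv),\qquad\beta(v)=Sv-\alpha(v).$$

The operator $S$ is positive and invertible, and $\alpha$ is positively homogeneous.

Let $V$ be the closed span of $F$, and let $P$ be the orthogonal projection onto $V$. Then $L\subseteq V^\perp$. Define

$$M(f)=N_F(f)\cap V,\qquad K=L^*\cap V^\perp .$$

For $f\in F$ and $l\in L$ we have

$$N_D(f+l)=M(f)+(K\cap l^\perp)\subseteq N_D(f).$$

By (c), the sets $M(f)$ together span a dense subspace of $V$, and $K$ spans a dense subspace of $V^\perp$.

We first replace $C$ by $G$ and compute $p'$.

**Theorem 1.1.** (i) *$T$ preserves compatibility from $G$ to $C'$.*

(ii) *$\beta(k)=0$ for $k\in K$.*

(iii) *If $m\in M(f)$, then $\alpha(m)\in R(F)$, $P\beta(m)\in M(f)$, and $\beta(m)\perp SK$.*

(iv) *Every point of $H'$ has the form $f+l+S(m+k)$, with $f\in F$, $l\in L$, $m\in M(f)$ and $k\in K\cap l^\perp$. For all such $f,l,m,k$,*

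$$p'\bigl(f+l+S(m+k)\bigr)=f+\alpha(m)+Sk. \tag{4}$$

*In particular, $C'=F+SK$.*

*Proof.* (i) Let $z\in G$, $x=p_Cz$ and $w=z-x$. Write $Tx=f+l$ and $Tz=f_1+l_1$ in $F+L$. By (B), $\pi Tw=f_1-f$, so $\pi Tw\in R(C')\cap L^\perp=R(F)$. By (2), the vector $(I-\pi)Tw=l_1-l$ belongs to $N_{C'}(f)\cap(F-F)^\perp=L$. Hence $w\in R(G)$.

Thus $z$ is the midpoint of $[x,x+2w]\subseteq G$, and (b) gives

$$N_G(z)\subseteq N_G(x)\subseteq N_C(x).$$

So (C) holds for $G$. For $u\in N_G(z)$,

$$p'T(z+u)=p'Tx+\pi T(w+u)=p'Tz+\pi Tu,$$

which is (B) for $G$. Condition (A) holds because $D$ is convex and flat.

We record what Lemmas 3 and 4(ii) now give. The map $\alpha$ is additive on $N_D(f+l)$, and for $v,v'\in N_D(f+l)$,

$$p'(f+l+Sv)=f+\alpha(v),\qquad \beta(v)\in N_{C'}(f),\qquad \alpha(v')\perp\beta(v). \tag{5}$$

Every point of $H$ is a point of $G$ plus a normal at that point. Since $T$ is surjective, every point of $H'$ has the form $f+l+Sv$. Hence every point of $C'$ has the form $f+\alpha(v)$ with $v\in N_D(f)$.

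(ii) A vector $k\in K$ belongs to every $N_D(f)$. By (5), $\beta(k)\in\bigcap_fN_{C'}(f)=L$, so $\beta(k)\perp F$. Also $\beta(k)\perp\alpha(v)$ for all $f$ and all $v\in N_D(f)$. Therefore $\beta(k)\perp C'$, and properness gives $\beta(k)=0$.

(iii) For each $l\in L$ we have $m\in N_D(f+l)$, so $f+l$ and $f+l+Sm$ are $C'$-compatible by (i). Lemma 1(i) gives $l\perp\alpha(m)$. Thus $\alpha(m)\in R(C')\cap L^\perp=R(F)$. The other assertions follow from (5), since $F\subseteq C'\cap V$ and $\alpha(k)=Sk$.

(iv) Combine (5), the additivity of $\alpha$, and parts (ii) and (iii). ∎

The essential point is that the term $\alpha(m)$ in (4) vanishes. We prove this by showing that $F$ would otherwise contain a line.

**Theorem 1.2.** (i) *$\alpha(m)=0$ for all $f\in F$ and $m\in M(f)$.*

(ii) *$V$ and $V^\perp$ are invariant under $S$.*

*Proof.* (i) Put $W=(SK)^\perp=S^{-1}V$. The operator $PS^{-1}|_V$ is positive and invertible on $V$. Hence $P$ maps $W$ bijectively onto $V$. We begin with the following assertion.

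$(*)$ *If $w\in W$ and $Pw\in M(f)$, there are $f_1\in F$ and $m_1\in M(f_1)$ such that*

$$f=f_1+\alpha(m_1),\qquad w=\beta(m_1),\qquad M(f)\subseteq M(f_1).$$

Since $C'=F+SK$, we have $w\in N_{C'}(f)$. Write $f+w=f_1+l+S(m_1+k)$ as in Theorem 1.1(iv). By (4),

$$f=f_1+\alpha(m_1)+Sk,\qquad w=l+\beta(m_1).$$

The first equation gives $Sk\in V$. Hence $\langle Sk,k\rangle=0$ and $k=0$. The second gives $l\in W\cap V^\perp=\{0\}$. Finally, $f$ is the midpoint of $f_1$ and $f+\alpha(m_1)\in F$, so $M(f)\subseteq M(f_1)$ by (b). This proves $(*)$.

Next we show that, for every $f\in F$,

$$\alpha(m)\perp m'\qquad\text{whenever } m,m'\in M(f). \tag{6}$$

Choose $w\in W$ with $Pw=m'$ and apply $(*)$. Both $m$ and $m_1$ lie in $M(f_1)$, so (5) gives $\alpha(m)\perp\beta(m_1)=w$. As $\alpha(m)\in V$, this proves (6).

Now fix $m\in M(f)$ and $t>0$. By Theorem 1.1(iii), we may apply $(*)$ to $w=\beta(tm)$. Then $\beta(m_1)=\beta(tm)$, so

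$$S(m_1-tm)=\alpha(m_1)-\alpha(tm).$$

Both $m_1$ and $tm$ belong to $M(f_1)$. By (6) at $f_1$, the right side is orthogonal to $m_1-tm$. Since $S$ is positive and invertible, $m_1=tm$. Consequently $f-t\alpha(m)=f_1\in F$.

This holds for every $t>0$, and also $\alpha(m)\in R(F)$. Since $F$ contains no line, $\alpha(m)=0$.

(ii) By (i), $Sm=\beta(m)\in S^{-1}V$, so $S^2m\in V$. These vectors $m$ span a dense subspace of $V$. Hence $S^2V\subseteq V$. The positive operator $S$ is a norm limit of polynomials in $S^2$, so $SV\subseteq V$. By symmetry of $S$, also $SV^\perp\subseteq V^\perp$. ∎

We can now give the characterization.

**Theorem 2.** *Let $C\subseteq H$ and $C'\subseteq H'$ be closed convex sets, with $C'$ proper. A bounded linear surjection $T:H\to H'$ preserves compatibility from $C$ to $C'$ if and only if*

(i) *$TT^*$ is a weight for $C'$, and*

(ii) *$C$ is a perpendicular truncation of $T^{-1}(D)$ for some partial dual $D$ of $C'$.*

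*Proof.* Suppose that $T$ preserves compatibility, and use the notation above. The translation made there does not affect (i) or (ii). By Theorems 1.1 and 1.2, $C'=F\oplus SK$. By Lemma 1(iii),

$$L=N_{C'}(0)\cap V^\perp=(SK)^*\cap V^\perp .$$

Thus $D=F\oplus L$ is a partial dual of $C'$, and $p_D=Pp'+(I-P)q'$.

For $y=f+l+S(m+k)$ as in (4), we have $p'y=f+Sk$ and $q'y=l+Sm$. Hence $p_Dy=f+l$. This says that $SN_D(f+l)\subseteq N_D(f+l)$. So $S$ is a weight for $D$, and (i) follows from Lemma 2(iii).

By Lemmas 2(i) and 4(ii), every $C$-compatible pair is $G$-compatible. Since $C\subseteq G$, Lemma 4(i) gives (ii).

Conversely, assume (i) and (ii). By Lemma 2(iii), $TT^*$ is a weight for $D$. By the two parts of Lemma 4, $T$ sends $C$-compatible pairs to $D$-compatible pairs. These are $C'$-compatible by Lemma 2(i). ∎

**Corollary 1.** *If $C'$ is proper and indecomposable, every bounded linear surjection $T$ preserving compatibility from some convex set to $C'$ satisfies $TT^*=cI$ with $c>0$. If $T$ is also injective, it is a positive multiple of an isometry.*

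*Proof.* Apply Lemma 2(ii). ∎

Applied to the identity map between two equivalent inner products, this gives the proportionality statement of the Introduction. For proper sets, preservation in both directions rules out truncations.

**Corollary 2.** *Let $C$ and $C'$ be proper convex sets, and let $T$ be a bounded linear surjection. The following are equivalent.*

(i) *Two points are $C$-compatible exactly when their images are $C'$-compatible.*

(ii) *$T$ is bijective, $T(C)$ is a partial dual of $C'$, and $TT^*$ is a weight for $C'$.*

*Proof.* Assume (i), and take $D$ from Theorem 2. The set $D$ is $C'$-flat, so $G=T^{-1}(D)$ is a $C$-flat set containing $C$. For $z\in G$, Lemma 1(i) gives $q_Cz\perp C-C$, and hence $z\in C$. Thus $C=G$. Since $C$ contains no line, $\ker T=\{0\}$. The converse follows from Lemmas 2 and 4(ii). ∎

## IV. Additive Maps and Cones

For cones, compatibility can be expressed using addition alone, and we need not assume that $T$ is linear or bounded. The first part of the next proof adapts the classical argument for the continuity of positive operators.

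**Theorem 3.** *Let $C\subseteq H$ and $C'\subseteq H'$ be closed convex cones with projections $p$ and $p'$, and suppose that $C'$ is proper. For an additive surjection $T:H\to H'$, the following are equivalent.*

(i) *$p(x+y)=p(x)+p(y)$ implies $p'(Tx+Ty)=p'(Tx)+p'(Ty)$.*

(ii) *$T$ is bounded and linear, $T(C)$ is a partial dual of $C'$, and every spectral projection of $T^*T$ splits $C$.*

*In this case $Tp=p_{T(C)}T$.*

*Proof.* Assume (i), and let $K$ be either $C$ or $C^*$. By Lemma 1(ii), $T(K)$ is $C'$-flat, so it lies in a cell $Q=F+L$. Since $0\in Q$, we have $0=p'(0)\in F$ and $F=C'\cap L^\perp$. Thus $Q$ is a cone. By Lemma 1(iv), $Q\cap(-Q)=\{0\}$.

Let $x\in K$ and $\lambda\in\mathbf R$. For rational $r<\lambda<s$, both $T(\lambda x)-rTx$ and $sTx-T(\lambda x)$ lie in $Q$. Passing to the limit gives $T(\lambda x)=\lambda Tx$. Since $H=C+C^*$, the map $T$ is linear.

Give $X=K-K$ the norm

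$$\|x\|_X=\inf\{\|a\|+\|b\|:x=a-b,\ a,b\in K\}.$$

Since $K$ is closed, absolutely convergent series converge in $X$, so $X$ is a Banach space. Suppose that $x_j\to0$ in $X$ and $Tx_j\to y$. After passing to a subsequence, write $x_j=a_j-b_j$ with $a_j,b_j\in K$ and $\|a_j\|+\|b_j\|\le j^{-3}$. Put $e=\sum_jj(a_j+b_j)$. Then $e/j\pm x_j\in K$, so $Te/j\pm Tx_j\in Q$. Hence $\pm y\in Q$ and $y=0$.

By the closed graph theorem, $\|Tx\|\le c\|x\|$ on $K$ for some $c$. Using this for $C$ and $C^*$, and the decomposition (d), we see that $T$ is bounded.

By Theorem 2, $C$ is a perpendicular truncation of $G=T^{-1}(D)$, where $D$ is a partial dual of $C'$. Let $u\in N_C(x)$ and write $u=v+w$ as in (3). This decomposition depends only on $u$, since $w=p_{R(G)}u$. Because $C$ is a cone, $u$ also belongs to $N_C(0)$. Therefore $v\in N_G(0)$ and $w\perp N_G(0)$.

Now $q_G(x+u)=v$, and $x+u$ ranges over $H$. So all normals of $G$ lie in $N_G(0)$. By (c), $\pm w\in R(G)$. Since $D$ contains no line, $Tw=0$. It follows that $Tp_G(x+u)=Tx$, and hence $D=T(G)=T(C)$.

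The operator $TT^*$ is a weight for $D$, so Lemma 4(ii) gives

$$Tu=Tv\in TT^*N_D(Tx)\subseteq N_D(Tx).$$

Consequently $T^*Tu\in N_G(x)\subseteq N_C(x)$. Thus $I+T^*T$ is a weight for $C$, and Lemma 2(ii) completes the proof of (ii).

Conversely, assume (ii) and put $D=T(C)$. For every $\varepsilon>0$, the operator $\varepsilon I+T^*T$ is a weight for $C$. Hence $u\in N_C(x)$ implies $T^*Tu\in N_C(x)$, that is, $Tu\in N_D(Tx)$. This gives $Tp=p_DT$, and (i) follows from Lemmas 1(ii) and 2(i). ∎

We can now answer Question 1.

**Corollary 3.** *Let $C$ be a proper cone in $H$. Suppose that the additive group of $H$ carries a second real Hilbert space structure, and let $C_1$ be a cone for that structure. The two projections, each taken in its own structure, are additive on the same pairs if and only if*

(i) *the two scalar multiplications agree;*

(ii) *$C_1$ is a partial dual of $C$;*

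(iii) *the second inner product is $\langle S\cdot,\cdot\rangle$ for some weight $S$ for $C$.*

*If $C$ is indecomposable, (ii) and (iii) say that $C_1$ is $C$ or $C^*$ and that the inner products are proportional.*

*Proof.* Suppose that the pairs agree, and let $T$ be the identity map from the second structure to the first. Theorem 3 shows that $T$ is bounded and gives (i) and (ii). The second inner product is $\langle(TT^*)^{-1}\cdot,\cdot\rangle$. By Theorem 2, $TT^*$ is a weight for $C$, and by Lemma 2(ii) so is its inverse.

Conversely, $S$ is a weight for $C_1$ by Lemma 2(iii). The projection onto $C_1$ is therefore the same in both structures, and Lemmas 2(i) and 1(ii) apply. ∎

**Example 1.** Let $H$ consist of the self-adjoint Hilbert–Schmidt operators on a nonzero complex Hilbert space, and let $C$ be the cone of positive operators. Here $C^*=-C$ and $p(A)=(A+|A|)/2$. The additive pairs are therefore those satisfying $|A+B|=|A|+|B|$.

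If $E$ splits $C$, each extreme ray of $C$ lies in the range or the kernel of $E$. The rank-one projections lie on extreme rays, form a connected set, and have dense span. Hence $C$ is indecomposable.

By Theorem 3, an additive surjection of $H$ preserving the equality $|A+B|=|A|+|B|$ is a nonzero real multiple of a linear isometry mapping $C$ onto $C$. This isometry permutes the rank-one projections and preserves the traces of their pairwise products. By Wigner's theorem, such a permutation is induced by a unitary or antiunitary operator $U$. The additive surjections preserving the equality are thus exactly the maps $A\mapsto cUAU^{-1}$, with $c$ real and nonzero.

**Example 2.** Without surjectivity, the conclusion about $T^*T$ in Theorem 3 fails, even under preservation in both directions. Let $C$ be a proper indecomposable cone in $H$, with $\dim H\ge2$. Let $J$ be one half of an orthogonal projection other than $0$ and $I$, and put $A=(I+J)^{-1/2}$ and $B=(I-J)^{-1/2}$. Define operators on $H\oplus H$ by

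$$a(x,y)=\bigl(Ax+(A-A^{-1})y,\ B^{-1}y\bigr),\qquad b(x,y)=\bigl(A^{-1}y,\ Bx+(B-B^{-1})y\bigr).$$

Since $A^{-2}+B^{-2}=2I$,

$$\langle a(x,y),b(x',y')\rangle=\langle x,y'\rangle+\langle y,x'\rangle .$$

The operator $a$ is invertible, so $C'=a(C\times C^*)$ is a proper cone. Put $Tz=(Az,Bz)$. Then

$$Tz=a(p_Cz,q_Cz)+b(p_Cz,q_Cz),$$

and (d) gives $p'Tz=a(p_Cz,q_Cz)$. Thus $p'T$ and $p_C$ are additive on the same pairs. However, $T^*T=2(I-J^2)^{-1}$ is not a scalar.

Our proof of automatic continuity uses the fact that $H$ is the sum of two flat cones. General convex sets need not provide such a decomposition, and we do not know the answer to the following.

**Question 2.** *If a linear surjection preserves compatibility from a closed convex set to a proper closed convex set, must it be bounded?*
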